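# Gradient-DD Learning Is Accelerated by the Order of Its Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal difference algorithms such as GTD2 remain stable off-policy, but they learn slowly at long horizons. Gradient-DD, proposed by Zhu and Murray, adds a difference of successive weights to GTD2 and was observed to learn about as fast as conventional TD. We ask where this speed comes from, and show that it comes from the order of the samples. For linear features that span the constants, we determine the leading-order contraction rate, both on-policy and off-policy. Along an on-policy trajectory it is proportional to $\alpha(1-\gamma)(1-\gamma+\kappa\alpha R)$, where $\alpha$ is the step size, $\kappa$ the regularization parameter, and $R$ half the mean squared distance between consecutive feature vectors. Gradient-DD therefore reaches a fixed relative accuracy in $O((1-\gamma)^{-1})$ steps, whereas GTD2 needs $\Omega((1-\gamma)^{-2})$. If the same transitions are drawn independently, no choice of $\alpha$ and $\kappa$ improves the order of the rate. In the tabular case, $\kappa=1$ is exactly the smallest value that gives stability along every trajectory without self-transitions. The speed has a cost: on a four-state off-policy task, Gradient-DD diverges while both GTD2 and TD converge.

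## 1 Introduction

GTD2 [2] descends the projected Bellman error, and so avoids the off-policy divergence of temporal difference (TD) learning [3]. It is also much slower than TD. Zhu and Murray [1] proposed a cheap remedy, Gradient-DD, which penalizes the most recent change in the value estimate. They interpreted the penalty as a trust region. With $\kappa=1$ their experiments showed large gains over GTD2.

These gains are puzzling. The added term opposes the previous step, so it looks like a brake. It is of second order in the step size, so Gradient-DD and GTD2 have the same limiting differential equation. Moreover, the convergence theorem of [1] assumes independent transitions, while the experiments use episodes. This suggests our question: *does Gradient-DD still accelerate when its transitions are shuffled?*

At long horizons it does not. Along a trajectory, the difference term acts on the state that was the next state one step earlier, and it cancels part of the gradient correction that GTD2 has just applied there. This cancellation reduces the learning time from quadratic to linear in the horizon. Independent sampling destroys it. We prove both statements for the stochastic algorithm with constant step size, and then determine two consequences for stability.

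### 1.1 Related Work

The theorem of [1] gives no rate, and we know of no later rate analysis of Gradient-DD. Sharp finite-time results for GTD2 [4] are governed by the Hessian of the projected Bellman error, whose smallest eigenvalue is $O((1-\gamma)^2)$ in our setting. Hybrid TD [5] and TDRC [6] seek the speed of TD by including its update explicitly. Heavy-ball gradient TD converges under independent sampling [7], and heavy-ball momentum accelerates mixing in stochastic linear regression [8]. The effect studied here is different: the momentum is negative, and the gain requires dependent data.

Markov dependence is known to slow regression [9] and to create a constant-step-size bias [10]. Suitable Markov inputs can also lower the asymptotic covariance of stochastic gradient descent [11], and correlated inputs can destabilize momentum through resonance [12]. Here the ordinary trajectory changes the power of the horizon in the learning time.

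Our proofs use several earlier ideas. The moment operators, and their first-order expansion in the step size, follow Hu and Syed [13]. For fixed $\kappa$, that expansion does not distinguish Gradient-DD from GTD2, so we need one that is uniform in the horizon. The update direction found in Section 3 is that of Baird's residual algorithms [3], whose two extremes were compared in speed by Schoknecht and Merke [14]. Telescoping a quadratic potential along an arbitrary trajectory is in the spirit of Schapire and Warmuth [15].

## 2 Gradient-DD for off-policy temporal difference learning

### 2.1 Problem definition and background

A transition $Y$ consists of a state $s$, an action, a reward $r$ and a next state $s'$. We write $x=x(s)$ and $x'=x(s')$ for the features in $\mathbb R^p$. The importance ratio $\rho$ is the probability of the action under the target policy divided by its probability under the behavior policy. On-policy, $\rho=1$.

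Let $\nu$ be the stationary law of a transition under the behavior policy. We compare two streams $(Y_n)$, each with marginal $\nu$.

- Under **trajectory sampling**, $Y_0\sim\nu$ and the behavior policy is followed, so $s_{n+1}=s'_n$.
- Under **independent sampling**, the $Y_n$ are i.i.d.

Put
$$\varepsilon=1-\gamma,\qquad d=\rho(x-\gamma x'),\qquad A=\mathrm E[xd^\top],\qquad C=\mathrm E[xx^\top],$$
and let $A_0$ be the value of $A$ at $\varepsilon=0$. When $A$ is invertible, the TD fixed point is $w^*=A^{-1}\mathrm E[\rho rx]$.

### 2.2 Gradient-DD learning

Write $\theta=\kappa\alpha$. With importance ratios in their usual places, the algorithm of [1] is
$$
\begin{aligned}
\eta_{n+1}&=\eta_n+\alpha(\rho_nr_n-d_n^\top w_n-x_n^\top\eta_n)x_n,\\
w_{n+1}&=w_n+\alpha d_nx_n^\top\eta_n-\theta x_nx_n^\top(w_n-w_{n-1}),
\end{aligned}\tag{1}
$$
with $w_{-1}=w_0$. Setting $\kappa=0$ gives GTD2.

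Let $u_n=w_n-w_{n-1}$ and $z_n=(\eta_n,w_n,u_n)$. Then Eqn. (1) has the form
$$z_{n+1}=M(Y_n)z_n+\alpha(\rho_nr_nx_n,0,0).$$
The initial error is propagated by $\Phi_n=M(Y_{n-1})\cdots M(Y_0)$. We measure its decay in mean and in mean square by
$$\Lambda_1=-\lim_{n\to\infty}\frac1n\log\|\mathrm E\Phi_n\|,\qquad \Lambda_2=-\lim_{n\to\infty}\frac1{2n}\log\mathrm E\|\Phi_n\|^2 .$$
Larger values mean faster learning, and a negative value means divergence.

## 3 The difference term along a trajectory

The mechanism is clearest on-policy, with tabular (standard basis) features and $s_{n+1}\ne s_n$. Let $h_n=x_n^\top\eta_n$ and $h_{-1}=0$. Since $x_{n+1}\perp x_n$, Eqn. (1) gives $x_{n+1}^\top u_{n+1}=-\alpha\gamma h_n$. Define
$$q_n=\theta\alpha\gamma h_{n-1},\qquad v_n=w_n+q_nx_n,\qquad \tilde\gamma=(1-\theta)\gamma .$$
Thus $v_n$ is the weight vector with the pending difference term already applied. In these variables Eqn. (1) is exactly
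$$
\begin{aligned}
v_{n+1}&=v_n+\alpha h_n(x_n-\tilde\gamma x_{n+1}),\\
\eta_{n+1}&=\eta_n+\alpha\big[r_n-(x_n-\gamma x_{n+1})^\top v_n-h_n+q_n\big]x_n .
\end{aligned}\tag{2}
$$

The TD error keeps the discount $\gamma$, but the update direction uses $\tilde\gamma$. At $\theta=0$ this is the direction of GTD2, and at $\theta=1$ it is the direction of TD. One step changes the sum of the values by $\alpha(\varepsilon+\theta\gamma)h_n$, compared with $\alpha\varepsilon h_n$ for GTD2. The difference term therefore dominates this slow direction once the horizon $1/\varepsilon$ exceeds $1/(\kappa\alpha)$.

## 4 Convergence Analysis

We now allow general features, self-transitions and off-policy data.

**Theorem 1.** *Suppose that (A1) the sets of states, actions and rewards are finite, the behavior chain is irreducible and aperiodic, and the behavior policy covers the target policy; (A2) $C$ is non-singular, and some vector $e$ satisfies $x(s)^\top e=1$ for all $s$; (A3) $A_0$ has rank $p-1$. Choose $f$ with $A_0^\top f=0$ and $f^\top Cf=1$, and define*
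$$\mu=\mathrm E[x^\top f],\qquad R=\mathrm E\big[\rho\,x'^\top(x'-x)\,x^\top f\big].$$
*Let $\alpha,\varepsilon>0$ and $\theta\ge0$ tend to zero at arbitrary relative speeds. Then, for $k=1,2$,*
$$\Lambda_k=\frac{\alpha\varepsilon}{\|e\|^2}\Big[(\mu^2+o(1))\,\varepsilon+(\mu R+o(1))\,\theta\Big]\quad\text{under trajectory sampling},\tag{3}$$
$$\Lambda_k=\frac{\alpha\varepsilon^2}{\|e\|^2}\,(\mu^2+o(1))\quad\text{under independent sampling}.\tag{4}$$
*Each $o(1)$ is $O(\alpha+\varepsilon+\theta)$. On-policy, (A3) follows from (A1) and (A2), and with $f=e$ we have*
$$\mu=1,\qquad R=\tfrac12\mathrm E\|x'-x\|^2 .$$

*Proof sketch.* The first two moments evolve under finite matrices whose leading eigenvalues are analytic in $(\alpha,\varepsilon,\theta)$. At $\varepsilon=0$ constant value functions are fixed, so the rate vanishes. For GTD2, and for independent sampling, a conservation law forces a double zero. The remaining coefficients can be computed at $\alpha=0$. Section A.1 gives the full proof.

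Assumption (A2) holds for tabular features, state aggregation, and any linearly independent features that include a bias term. On-policy, $R>0$ whenever $p\ge2$.

A faster contraction could be offset by more noise. The next theorem shows that the gain survives.

**Theorem 2.** *Consider the on-policy case with (A1), (A2), $p\ge2$, $\mathrm E r\ne0$ and $z_0=0$. There are $c,K>0$, depending only on the chain, the rewards and the features, such that the following hold for $\alpha,\varepsilon\in(0,c]$, $\theta\in[0,c]$ and all $n$.*

*(1) Under trajectory sampling,*
$$\frac{\mathrm E\|w_n-w^*\|^2}{\|w^*\|^2}\le K\exp\big(-c\alpha\varepsilon(\varepsilon+\theta)n\big)+K\alpha(\alpha+\varepsilon).$$

*(2) Under independent sampling, and also under trajectory sampling with $\kappa=0$,*
$$\frac{\mathrm E\|w_n-w^*\|}{\|w^*\|}\ge1-K\varepsilon-K\alpha\varepsilon^2n .$$

Fix a relative accuracy in $(0,1)$, take $\kappa=1$, and let $\alpha$ be a small constant. Gradient-DD reaches this accuracy in $O(1/\varepsilon)$ steps along a trajectory. GTD2 on that trajectory needs $\Omega(1/\varepsilon^2)$ steps, and so does Gradient-DD on independent samples.

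Large parameters do not help under independent sampling either.

**Theorem 3.** *Assume (A1), (A2), independent sampling and $4\varepsilon^2\le\lambda_{\min}(C)\|e\|^2$. Then for every $\alpha>0$ and $\kappa\ge0$,*
$$\exp(-\Lambda_2)\ge\exp(-\Lambda_1)\ge1-10p\,\varepsilon^2 .$$

Theorems 2 and 3 are proved in Sections A.2 and A.3.

## 5 Stability on two tasks

### 5.1 Tabular walks

In the setting of Section 3 we obtain absolute constants, with no probabilistic assumption. We take the rewards to be zero. Equivalently, we study the difference between two runs on the same data.

**Theorem 4.** *Consider Eqn. (1) with tabular features, $\rho_n=1$, $r_n=0$, $\gamma\in[0,1)$ and $s'_n=s_{n+1}\ne s_n$.*

*(1) Let $\kappa\ge1$ and $\kappa\alpha\le1/8$. If $s_0,\dots,s_{n-1}$ contains $N\ge0$ disjoint time intervals that each visit every state, then*
$$\|w_n\|^2+\|\eta_n\|^2\le3\Big(1-\frac{\kappa\alpha^2(1-\gamma)}3\Big)^N\big(\|w_0\|^2+\|\eta_0\|^2\big).$$

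*(2) Let $0\le\kappa<1$, and let $\ell\ge1$ be an integer with $\kappa<\ell/(\ell+1)$. For every sufficiently small $\alpha>0$, there are a periodic nearest-neighbor walk on a line of $\ell+4$ states, a discount $\gamma<1$ and an initial condition for which the iterates are unbounded.*

*Proof sketch.* For part (1) we construct a quadratic function of the variables in Eqn. (2) that never increases. For part (2), the walk crosses a corridor of $\ell$ states in alternating directions and lingers at the ends. Each crossing finds $\eta$ still fitted to the opposite direction. This amplifies a linear value profile unless $\kappa$ is large enough. Sections A.4 and A.5 give the details.

Thus the default $\kappa=1$, chosen empirically in [1], is the exact threshold for stability along all such walks. With $\kappa=1$ and $\alpha=1/8$, each covering of the state space contracts the bound by $1-(1-\gamma)/192$, whatever the number of states. At $\kappa=0$, part (2) shows that tabular GTD2 can diverge on five states with an arbitrarily small constant step size.

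### 5.2 An off-policy counterexample

Off-policy, the product $\mu R$ in Eqn. (3) can be negative. Take the states $s\in\{-3,-1,1,3\}$, the features $x(s)=(1,s)^\top$ and zero rewards. An action names the next state. The behavior policy is uniform. The target policy moves from $-1$ to $1$, and from every other state to $3$. Then $e=(1,0)^\top$, $C=\operatorname{diag}(1,5)$, and
$$A=\begin{pmatrix}\varepsilon&-5\gamma/2\\0&5-\gamma/2\end{pmatrix},\qquad f=\frac{(9,5)^\top}{\sqrt{206}} .$$
On the four target transitions, $x'^\top(x'-x)$ equals $18,2,6,0$, and $9+5s$ equals $-6,4,14,24$. Hence $\mu=9/\sqrt{206}$ and $R=-4/\sqrt{206}$. The leading term in Eqn. (3) is $9\alpha\varepsilon(9\varepsilon-4\theta)/206$.

**Corollary 5.** *There is $c>0$ such that the following holds on this task whenever $0<\alpha\le c$ and $0<3(1-\gamma)\le\kappa\alpha\le c$. Along a trajectory, Gradient-DD started from $\eta_0=0$ and $w_0=e$ has $\|\mathrm Ew_n\|\to\infty$ geometrically. With the same step size, GTD2 and TD converge to $w^*=0$ in mean square, and so does Gradient-DD on independent samples.*

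The proof closes Section A.1. Every $\kappa>0$ and every small step size are covered, once the horizon is long enough.

## 6 Conclusion and discussion

At long horizons, the difference term of Gradient-DD works by cancelling part of the previous gradient correction. On-policy this gives a learning time linear in the horizon, as for TD. Off-policy it can reverse the sign of the slowest eigenvalue. Both effects vanish under independent sampling, so an i.i.d. analysis cannot predict the long-horizon behavior of the online algorithm.

The results have limitations. They concern constant step sizes and do not contradict the convergence theorem of [1]. The constants in Theorems 1 and 2 depend on the task, and the divergence in Corollary 5 is proved for the mean. We have not analyzed the tapered schedules used in most experiments of [1].

## A Appendix

The positive constants $c$ and $K$ may change from line to line.

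### A.1 Proof of Theorem 1 and Corollary 5

We use the following form of Kato's reduction process [16, Chapter II].

**Lemma 1.** *Let $T(\alpha,t)$ be a real matrix, analytic near $(0,0)$, where $t$ is a possibly empty vector of parameters. Suppose that (c1) $1$ is a semisimple eigenvalue of $T(0,0)$, and its eigenspace $\mathcal E$ is fixed pointwise by every $T(0,t)$. Let $P(\alpha,t)$ be the spectral projection for the eigenvalues near $1$, and put*
$$F(t)=P(0,t)\,\partial_\alpha T(0,t)|_{\mathcal E}.$$
*Suppose also that (c2) $0$ is an algebraically simple eigenvalue of $F(0)$.*

*Then there are a real analytic function $\lambda(\alpha,t)$ and an analytic rank-one projection $P_*=P_*P$ with*
$$TP_*=P_*T=(1+\alpha\lambda)P_* .$$
*Here $\lambda(0,t)$ is the eigenvalue of $F(t)$ near zero, and $P_*(0,0)$ has range $\ker F(0)$. For small $t$ and small $\alpha>0$, the eigenvalue $1+\alpha\lambda$ is simple and is the only one within $c\alpha$ of $1$.*

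*Suppose further that (c3) the other eigenvalues of $T(0,0)$ have modulus less than one, and the other eigenvalues of $F(0)$ have negative real part. Then, uniformly for such $(\alpha,t)$,*
$$\|T^ng-(1+\alpha\lambda)^nP_*g\|\le K(1-c\alpha)^n\|Pg\|+K(1-c)^n\|g\|.\tag{A.1}$$

*Proof.* The contour integral of the resolvent shows that $P$ is analytic, with constant rank. By (c1), $P(0,t)$ has range $\mathcal E$. The map $U=P|_{\mathcal E}$ is an isomorphism onto the range of $P$. The analytic operator $U^{-1}TU$ is the identity at $\alpha=0$, so it equals $I+\alpha\hat F$ with $\hat F$ analytic. Differentiating $TU=U(I+\alpha\hat F)$ at $\alpha=0$ and applying $P(0,t)$ gives $\hat F(0,t)=F(t)$.

By (c2), $\hat F$ has an isolated simple eigenvalue $\lambda$ near zero, with analytic eigenprojection $\pi$. Take $P_*=U\pi U^{-1}P$.

Under (c3), $\hat F-\pi$ is Hurwitz at the origin. One quadratic Lyapunov function therefore gives $\|(I+\alpha\hat F)^n(I-\pi)\|\le K(1-c\alpha)^n$ nearby. Also $T(I-P)$ has spectral radius less than one at the origin, so it is a uniform contraction nearby in a fixed norm. This proves Eqn. (A.1). ∎

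The proof of Theorem 1 has three steps. We first isolate the leading eigenvalues, then find their exact zeros, and finally compute their coefficients.

**Step 1: moment operators.** Let $Q$ be the kernel of $(Y_n)$ on the support of $\nu$. It is irreducible and aperiodic for both streams. For a function $m$ on this support, write $\mathcal Qm(y')=\sum_yQ(y,y')m(y)$, and define
$$T_km=\mathcal Q(M^{\otimes k}m).$$
If $z_n=\Phi_nz_0$, the Markov property shows that $T_k$ advances $y\mapsto\mathrm E[z_n^{\otimes k}\mathbf 1\{Y_n=y\}]$ by one step.

Take $t=(\varepsilon,\theta)$. At the origin $M=\operatorname{diag}(I,I,0)$. So (c1) and the first half of (c3) hold. The space $\mathcal E$ consists of the functions $\nu(y)z$ with $z\in(\mathbb R^{2p}\times\{0\})^{\otimes k}$, and $P(0,t)=\lim_nT_k(0,t)^n$.

Let $H_n=x_nx_n^\top$. We have
$$\partial_\alpha M(Y_0)(\eta,w,0)=(-H_0\eta-x_0d_0^\top w,\ d_0x_0^\top\eta,\ d_0x_0^\top\eta).$$
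Continue from this vector with $\alpha=0$, so that $u_{j+1}=-\theta H_ju_j$. Taking the expected limit gives $F=G$ for $k=1$, where
$$G=\begin{pmatrix}-C&-A\\B&0\end{pmatrix},\qquad B=A^\top+\sum_{j\ge1}(-\theta)^j\,\mathrm E[H_j\cdots H_1d_0x_0^\top].$$
For $k=2$, the product rule gives $F=G\otimes I+I\otimes G$.

Since $\mathrm E[\rho\mid s]=1$, we have
$$Ae=\varepsilon\,\mathrm Ex=\varepsilon Ce.\tag{A.2}$$
By (A3), $\ker A_0=\mathbb Re$. Lemma 2 in Section A.6 now gives (c2) and (c3) for both values of $k$. Let $1+\alpha\lambda_k$ be the resulting eigenvalue of $T_k$.

Put $z^\circ=(0,e,0)$ and $m_k^\circ(y)=\nu(y)(z^\circ)^{\otimes k}$. By Eqn. (A.1), every $k$-th moment is $O((1+\alpha\lambda_k)^n)$. For $z_0=z^\circ$,
$$\lim_n\,(1+\alpha\lambda_k)^{-n}\,\mathrm Ez_n^{\otimes k}=\sum_y(P_*m_k^\circ)(y)=(z^\circ)^{\otimes k}+o(1)\ne0.\tag{A.3}$$
Hence $\Lambda_k=-k^{-1}\log(1+\alpha\lambda_k)$.

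**Step 2: exact zeros.** Let $\varepsilon=0$ and let $\alpha>0$ be small. Then $d^\top e=0$, so $M(y)z^\circ=z^\circ$ for all $y$. Thus $T_km_k^\circ=m_k^\circ$ and $\lambda_k(\alpha,0,\theta)=0$.

Let $\psi_k$ be the unique $T_k$-invariant linear functional with $\psi_k(m_k^\circ)=1$. The maps $m\mapsto m\otimes z^\circ$ and $m\mapsto z^\circ\otimes m$ intertwine $T_1$ with $T_2$. By uniqueness,
$$\psi_2(m\otimes z^\circ)=\psi_2(z^\circ\otimes m)=\psi_1(m).$$
Since $\partial_\varepsilon M\,z^\circ=(-\alpha\rho x,0,0)$, the function $g=(\partial_\varepsilon T_1)m_1^\circ$ takes values in the $\eta$-block. Moreover $(\partial_\varepsilon T_2)m_2^\circ=g\otimes z^\circ+z^\circ\otimes g$. The derivative formula for a simple eigenvalue gives
$$\alpha\,\partial_\varepsilon\lambda_k(\alpha,0,\theta)=k\,\psi_1(g).$$

Suppose that $\theta=0$ or that sampling is independent. Write $m(y)=(\eta(y),w(y),u(y))$. We claim that
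$$(1+\theta)\psi_1(m)=\sum_y\big[(e+\theta\,\mathrm Ex)^\top w(y)-\theta\,x(y)^\top u(y)\big].\tag{A.4}$$
To check invariance, let
$$\bar u=\sum_y\big[\alpha\,d(y)x(y)^\top\eta(y)-\theta\,x(y)x(y)^\top u(y)\big].$$
Applying $T_1$ adds $\bar u$ to $\sum_yw(y)$, and $e^\top\bar u=-\theta\sum_yx(y)^\top u(y)$. This settles the case $\theta=0$. Under independent sampling the new $u$-component is $\nu(y)\bar u$, so the right side of Eqn. (A.4) is again unchanged. Its value at $m_1^\circ$ is $1+\theta$, which proves the claim.

Eqn. (A.4) does not involve $\eta$, so $\psi_1(g)=0$ in these two cases. By analyticity,
$$\lambda_k=-k\varepsilon\,(\varepsilon\,a_k+\theta\,b_k),\tag{A.5}$$
where $a_k$ and $b_k$ are analytic in $(\alpha,\varepsilon,\theta)$, and we may take $b_k\equiv0$ under independent sampling.

**Step 3: coefficients.** At $\alpha=0$ we have $\lambda_k=k\lambda$, where $\lambda$ is the small eigenvalue of $G$. Let $\tau=\varepsilon+\theta$. The corresponding left eigenvector $(l_1,l_2)=(0,e)+O(\tau)$ satisfies
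$$-l_1^\top C+l_2^\top B=\lambda l_1^\top,\qquad -l_1^\top A=\lambda l_2^\top .$$
Multiplying the second equation by $e$ and using Eqn. (A.2) gives
$$\lambda\,l_2^\top e=-\varepsilon\,l_1^\top Ce.\tag{A.6}$$
So $\lambda=O(\tau^2)$, and the second equation then gives $A_0^\top l_1=O(\tau^2)$. By (A3), $l_1=\chi f+O(\tau^2)$ for a scalar $\chi$. Multiply the first equation by $f$. As $Bf=O(\tau)$,
$$\chi=e^\top Bf+O(\tau^2)=\varepsilon\mu+\theta\,\mathrm E\big[\rho_0\,x_1^\top(x_0'-x_0)\,x_0^\top f\big]+O(\tau^2).$$
Under trajectory sampling $x_1=x_0'$, so the expectation is $R$. Since $f^\top Ce=\mu$, Eqn. (A.6) shows that at the origin $a_k=\mu^2/\|e\|^2$ for both streams, and $b_k=\mu R/\|e\|^2$ for trajectories. This proves Eqns. (3) and (4).

On-policy, stationarity gives $w^\top A_0w=\frac12\mathrm E[(w^\top(x-x'))^2]$. By irreducibility and (A2), this vanishes only on $\mathbb Re$, which proves (A3). Also $A_0^\top e=\mathrm E(x-x')=0$ and $e^\top Ce=1$. Thus we may take $f=e$, and then $\mu=1$ and $R=\mathrm E[x'^\top(x'-x)]=\frac12\mathrm E\|x'-x\|^2$. ∎

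**Proof of Corollary 5.** For $\theta\ge3\varepsilon$, Eqn. (3) gives $\Lambda_1<0$, and Eqn. (A.3) gives the growth of $\mathrm Ew_n$. Eqn. (3) with $\theta=0$ gives $\Lambda_2>0$ for GTD2. Eqn. (4) does the same for independent sampling.

For TD, apply Lemma 1 to the second-moment operator of $w\mapsto w-\alpha xd^\top w$, with $t=\varepsilon$. Here $F=-(A\otimes I+I\otimes A)$, and $A$ has eigenvalues $\varepsilon$ and $5-\gamma/2$. So (c1)–(c3) hold and $\lambda(0,\varepsilon)=-2\varepsilon$. At $\varepsilon=0$ every update fixes $e$, so $\lambda(\alpha,0)=0$. Hence $\lambda=-(2+o(1))\varepsilon<0$. ∎

### A.2 Proof of Theorem 2

Write $\bar r=\mathrm Er$ and $\bar x=\mathrm Ex$. On-policy, $e^\top A=\varepsilon\bar x^\top$, so $A$ maps $\bar x^\perp$ into $e^\perp$. This restriction is invertible at $\varepsilon=0$, because $\bar x^\top e=1$. Therefore
$$w^*=\bar r\,e/\varepsilon+\tilde w,$$
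where $\tilde w\in\bar x^\perp$ solves $A\tilde w=\mathrm E[(r-\bar r)x]$ and is analytic at $\varepsilon=0$. In particular $\|w^*\|\ge c/\varepsilon$. The noise
$$\xi=\big((r-d^\top w^*)x,0,0\big)=\big((r-\bar r-d^\top\tilde w)x,0,0\big)$$
is analytic in $\varepsilon$ and has mean zero.

**Part (1).** Since $R>0$, Eqn. (A.5) gives $-\lambda_k\ge c\varepsilon\tau$, where $\tau=\varepsilon+\theta$.

Let $\mathcal W_k$ be the space of functions whose values are orthogonal to $(z^\circ)^{\otimes k}$. At $\varepsilon=\theta=0$ we have $M^\top z^\circ=z^\circ$. There $\psi_k(m)=\sum_y\langle(z^\circ)^{\otimes k},m(y)\rangle$, so $P_*$ annihilates $\mathcal W_k$. Hence $\|P_*|_{\mathcal W_k}\|\le K\tau$, and Eqn. (A.1) gives
$$\sum_{j\ge0}\|T_k^j|_{\mathcal W_k}\|\le\frac K{\alpha\varepsilon}.\tag{A.7}$$

Let $g_1=\mathcal Q(\nu\xi)$ and $g_2=g_1\otimes z^\circ+z^\circ\otimes g_1$. Then $g_k\in\mathcal W_k$. At $\alpha=0$ we have $T_k^jg_k=\mathcal Q^jg_k\to0$, because $\mathrm E\xi=0$. So $Pg_k=O(\alpha)$. The analytic function $P_*g_k$ vanishes both at $\alpha=0$ and at $\varepsilon=\theta=0$, so $P_*g_k=O(\alpha\tau)$. Eqn. (A.1) now gives
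$$\sum_{j\ge0}\|T_k^jg_k\|\le K/\varepsilon.\tag{A.8}$$

The error $z_n-(0,w^*,0)$ equals $\Phi_n(0,-w^*,0)+\zeta_n$, where $\zeta_0=0$ and $\zeta_{n+1}=M(Y_n)\zeta_n+\alpha\xi(Y_n)$. By Eqn. (A.1), the first term has mean square at most $K\exp(-c\alpha\varepsilon\tau n)\|w^*\|^2$.

Let $m_n(y)=\mathrm E[\zeta_n\mathbf 1\{Y_n=y\}]$ and $\Sigma_n(y)=\mathrm E[\zeta_n^{\otimes2}\mathbf 1\{Y_n=y\}]$. Then
$$m_n=\alpha\sum_{j<n}T_1^jg_1=\alpha\sum_{j<n}(1+\alpha\lambda_1)^jP_*g_1+O(\alpha).$$
The range of $P_*$ is spanned by $P_*m_1^\circ=m_1^\circ+O(\varepsilon)$. Hence $m_n=\beta_nm_1^\circ+O(\alpha)$, with scalars $\beta_n=O(\alpha/\varepsilon)$, uniformly in $n$. Next,
$$\Sigma_{n+1}=T_2\Sigma_n+\alpha\,\mathcal Q(\xi\otimes Mm_n+Mm_n\otimes\xi)+\alpha^2\mathcal Q(\nu\,\xi\otimes\xi).$$
Since $Mz^\circ=z^\circ+O(\alpha\varepsilon)$, the forcing is $\alpha\beta_ng_2$ plus an element of $\mathcal W_2$ of norm $O(\alpha^2)$. Eqns. (A.7) and (A.8) give
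$$\|\Sigma_n\|\le K(\alpha^2/\varepsilon^2+\alpha/\varepsilon).$$
Dividing by $\|w^*\|^2$ proves part (1).

**Part (2).** We have $\mathrm Ez_n=\alpha\sum_y\sum_{j<n}(T_1^jg)(y)$, where $g=\mathcal Q(\nu\cdot(rx,0,0))$. By Eqn. (A.4), $P_*g=0$ at $\varepsilon=0$, so $P_*g=O(\varepsilon)$. Since $\lambda_1<0$, Eqn. (A.1) yields $\|\mathrm Ew_n\|\le K(1+\alpha\varepsilon n)$. The claim follows from $\mathrm E\|w_n-w^*\|\ge\|w^*\|-\|\mathrm Ew_n\|$. ∎

### A.3 Proof of Theorem 3

The first inequality is Jensen's. By independence, $\exp(-\Lambda_1)$ is the spectral radius of $\bar M=\mathrm EM$. We may assume that it is at most one, and that $10p\varepsilon^2<1$. Then
$$-3p\le\operatorname{tr}\bar M=2p-(\alpha+\theta)\operatorname{tr}C .$$
Also $\|e\|^2\operatorname{tr}C\ge e^\top Ce=1$. Hence $\alpha\le5p\|e\|^2$, and
$$t_0:=2\alpha\varepsilon^2/\|e\|^2\le10p\varepsilon^2<1.$$

By assumption $t_0/\alpha\le\lambda_{\min}(C)/2$. So for $t\in[0,t_0]$ we can define the symmetric matrix
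$$S(t)=\alpha A^\top(C-tI/\alpha)^{-1}A-tI-\frac{\theta t}{1-t}\,C .$$
It is positive semidefinite at $t=0$. By Eqn. (A.2) and $(C-t_0I/\alpha)^{-1}\preceq2C^{-1}$,
$$e^\top S(t_0)e\le2\alpha\varepsilon^2-t_0\|e\|^2=0 .$$
By continuity of the smallest eigenvalue, $S(t)w=0$ for some $t\in[0,t_0]$ and some $w\ne0$. Substitution shows that
$$\Big(-(C-tI/\alpha)^{-1}Aw,\ \ w,\ \ -\frac{t}{1-t}\,w\Big)$$
is an eigenvector of $\bar M$ with eigenvalue $1-t\ge1-10p\varepsilon^2$. ∎

### A.4 Proof of Theorem 4, part (1)

Here $\alpha\le\theta\le1/8$. Put
$$\sigma=\theta+\gamma\tilde\gamma\in[\theta,1],\qquad b=\frac{\theta}{1-\alpha\sigma}\in[\theta,\tfrac17],$$
so that $b-\theta=b\alpha\sigma$. With $a_n=x_n^\top v_n$, define
$$\mathcal L_n=\|v_n\|^2+2b\,v_n^\top\eta_n+\|\eta_n\|^2+\alpha b(2q_na_n-\gamma^2a_n^2)+\frac\alpha7(h_{n-1}^2-h_n^2).$$
We have $a_n^2\le\|v_n\|^2$, $h_n^2\le\|\eta_n\|^2$ and $|2bq_na_n|\le(a_n^2+h_{n-1}^2)/448$. Therefore
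$$\tfrac45(\|v_n\|^2+\|\eta_n\|^2)+\tfrac\alpha8h_{n-1}^2\ \le\ \mathcal L_n\ \le\ \tfrac65(\|v_n\|^2+\|\eta_n\|^2)+\tfrac\alpha6h_{n-1}^2.\tag{A.9}$$

**One step.** Drop the index $n$, and let $\Delta$ denote the one-step change. Set $D=(x_n-\gamma x_{n+1})^\top v_n$ and $g=D+h-q$, so that $\Delta\eta=-\alpha gx_n$. Since $x_{n+1}\perp x_n$, Eqn. (2) gives
$$
\begin{aligned}
\alpha^{-1}\Delta\|v\|^2&=2h\big(\theta a+(1-\theta)D\big)+\alpha(1+\tilde\gamma^2)h^2,\\
\alpha^{-1}\Delta\|\eta\|^2&=-2gh+\alpha g^2,\\
\alpha^{-1}\Delta(v^\top\eta)&=h(h-\tilde\gamma h_{n+1})-ga-\alpha gh .
\end{aligned}
$$
Also $\gamma a_{n+1}=a-D-\alpha\gamma\tilde\gamma h$ and $q_{n+1}=\theta\alpha\gamma h$. Discarding two non-positive multiples of $h^2$, we get
$$2q_{n+1}a_{n+1}-\gamma^2a_{n+1}^2\le-(a-D)^2+2\alpha\sigma h(a-D).$$
Combine these with the weights in $\mathcal L$. The terms in $aD$ and $aq$ cancel. Those in $ah$ cancel because $b-\theta=b\alpha\sigma$. What remains is
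$$
\begin{aligned}
\alpha^{-1}\Delta\mathcal L\le{}&-b(1-\gamma^2)a^2+\big[\alpha g^2-b(g+q)^2-2b\alpha gh\big]\\
&+2qh-2b\tilde\gamma hh_{n+1}-(2-3b-2\alpha)h^2+\tfrac17(2h^2-h_{n+1}^2-h_{n-1}^2).
\end{aligned}
$$
Because $\kappa\ge1$, we have $b-\alpha\ge b-\theta=b\alpha\sigma\ge b\alpha^2$. So the bracket is at most
$$-b\alpha^2g^2-2bg(q+\alpha h)\le b\,(q/\alpha+h)^2\le2b(h^2+\theta^2h_{n-1}^2).$$
Further, $2qh\le\theta\alpha(h^2+h_{n-1}^2)$ and $-2b\tilde\gamma hh_{n+1}\le b(h^2+h_{n+1}^2)$. The resulting coefficients of $h^2$, $h_{n+1}^2$ and $h_{n-1}^2$ are, respectively,
$$-2+6b+2\alpha+\theta\alpha+\tfrac27\le-\tfrac12,\qquad b-\tfrac17\le0,\qquad 2b\theta^2+\theta\alpha-\tfrac17\le-\tfrac1{10}.$$
Thus, at every step,
$$\mathcal L_n-\mathcal L_{n+1}\ge\alpha\big(\theta\varepsilon a_n^2+\tfrac12h_n^2+\tfrac1{10}h_{n-1}^2\big).\tag{A.10}$$

**One covering.** Suppose that $s_i,\dots,s_{j-1}$ includes every state, and let $n$ be the first visit to $s$ in this interval. Then $\eta_i(s)=h_n$. Between times $i$ and $n$, only step $n-1$ can change $v(s)$, so $|v_i(s)-a_n|\le\alpha|h_{n-1}|$. Summing over $s$ and using Eqn. (A.9) gives
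$$\mathcal L_i\le\sum_{n=i}^{j-1}\Big[\tfrac{12}5a_n^2+\tfrac65h_n^2+\big(\tfrac{12}5\alpha^2+\tfrac\alpha6\big)h_{n-1}^2\Big].$$
Comparison with Eqn. (A.10) yields $\mathcal L_j\le(1-\alpha\theta\varepsilon/3)\mathcal L_i$.

Finally, $w_n=v_n-q_nx_n$ and Eqn. (A.9) give $\|w_n\|^2+\|\eta_n\|^2\le\frac52\mathcal L_n$ and $\mathcal L_0\le\frac65(\|w_0\|^2+\|\eta_0\|^2)$. This proves the bound. ∎

### A.5 Proof of Theorem 4, part (2)

Label the states $-1,0,\dots,\ell+2$. In one half-period, the walk goes from $0$ straight to $\ell+1$ and then makes $J$ round trips to $\ell+2$. The next half-period is the mirror image under $s\mapsto\ell+1-s$. It suffices to iterate the linear map on $(v,\eta,q)$ given by one half-period followed by this reflection. We first take $\gamma=1$ and $J\to\infty$. Throughout, $\kappa$ and $\ell$ are fixed.

**The round trips.** At $\gamma=1$, Eqn. (2) conserves
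$$\mathbf 1^\top v_n+b\big(\mathbf 1^\top\eta_n-\alpha(a_n-q_n)\big),\qquad b=\frac{\theta}{1-\alpha},$$
where again $a_n=x_n^\top v_n$. Indeed, the first term changes by $\alpha\theta h_n$ and the parenthesis by $-\alpha(1-\alpha)h_n$.

A round trip acts only on $q$ and on the entries of $v$ and $\eta$ at the two end states. At $\alpha=0$ it sets $q$ to zero and fixes the rest. Its matrix $F$ has the form in Lemma 2, with $C=W=I$ and $L=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. It also fixes every vector with constant $v$ and $\eta=q=0$. So Lemma 1 applies with $\lambda=0$.

For small $\alpha>0$ and $J\to\infty$, it follows that $q$ and both entries of $\eta$ tend to zero, while both values tend to a common limit $\bar v$. Conservation gives
$$(2-b\alpha)\bar v=v(\ell+1)+v(\ell+2)+b\big[\eta(\ell+1)+\eta(\ell+2)-\alpha(v(\ell+1)-q)\big],\tag{A.11}$$
with the right side evaluated on arrival at $\ell+1$. Hence the limiting reflected half-period map $\Psi_\alpha$ extends analytically to $\alpha=0$.

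**The slow eigenvector.** The subspace defined by
$$v(-1)=v(0),\qquad v(\ell+1)=v(\ell+2),\qquad \eta(-1)=\eta(0)=\eta(\ell+2)=q=0$$
is invariant under $\Psi_\alpha$. Its coordinates are $v(0),\dots,v(\ell+1)$ and $\eta(1),\dots,\eta(\ell+1)$. On it, $\Psi_0$ sets $\eta(\ell+1)$ to zero and reflects the other coordinates. So $T=-\Psi_\alpha$ satisfies (c1), and $\mathcal E$ consists of the vectors that are odd under reflection.

On $\mathcal E$, to first order in $\alpha$ and before reflection, a half-period makes the following changes. For $1\le j\le\ell$, it adds $\alpha(v(j+1)-v(j)-\eta(j))$ to $\eta(j)$ and $\alpha(\eta(j)-\eta(j-1))$ to $v(j)$. It leaves $v(0)$ fixed and adds $-\alpha\eta(\ell)/2$ to $v(\ell+1)$.

Projecting onto $\mathcal E$ averages this map with its mirror image. So $F$ is the restriction to odd vectors of the matrix in Lemma 2 with
$$C=I,\qquad W=\operatorname{diag}(2,1,\dots,1,2),\qquad (Lv)(j)=v(j)-\tfrac12\big(v(j-1)+v(j+1)\big)\quad(1\le j\le\ell).$$
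The odd part of $\ker L$ is spanned by $\phi(j)=j-(\ell+1)/2$, so (c2) holds. By Lemma 1, $\Psi_\alpha$ has a real eigenvalue $-\omega$ with $\omega=1+O(\alpha^2)$. Its eigenvector has $v=\phi+O(\alpha)$ and $\eta=O(\alpha)$.

**Its growth factor.** On this eigenvector, the crossing adds $\alpha+O(\alpha^2)$ to $\eta(j)$ for $0\le j\le\ell$. The eigenvalue equation therefore reads
$$\eta(j)+\alpha=-\eta(\ell+1-j)+O(\alpha^2).$$
Since $\eta(0)=0$, we obtain
$$\eta(\ell+1)=-\alpha+O(\alpha^2),\qquad \sum_{j=1}^\ell\eta(j)=-\frac{\ell\alpha}2+O(\alpha^2).$$

Extend $\phi$ to be constant on each end pair, and let $Z=\sum_s\phi(s)v(s)$. Then $Z=\|\phi\|^2+O(\alpha)>0$. The crossing changes $Z$ by
$$\alpha\sum_{j=1}^\ell\eta(j)\big[\phi(j)-(1-\theta)\phi(j+1)\big]=\frac{\ell\alpha^2}2+O(\alpha^3).$$
By Eqn. (A.11), the round trips change the sum of the two end values by $b\,\eta(\ell+1)+O(\alpha^3)=-\kappa\alpha^2+O(\alpha^3)$. This change enters $Z$ with weight $(\ell+1)/2$. The reflection reverses the sign of $Z$. Therefore
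$$\omega Z=Z+\frac{\alpha^2}2\big(\ell-\kappa(\ell+1)\big)+O(\alpha^3),$$
and $\omega>1$ for all small $\alpha>0$.

Fix such an $\alpha$. For large finite $J$ and $\gamma<1$ close to one, the actual map is arbitrarily close to $\Psi_\alpha$. By continuity of spectral projections, the eigenvector above has a nonzero component along eigenvalues of the actual map near $-\omega$. Its orbit is thus unbounded. It has $q=0$, so it is a valid initial condition with $w_{-1}=w_0$. ∎

### A.6 A Lemma

The following fact about saddle-point matrices is standard.

**Lemma 2.** *Let $C$ and $W$ be positive definite, let $L$ be a real matrix, and put*
$$G=\begin{pmatrix}-C&-L\\W^{-1}L^\top&0\end{pmatrix}.$$
*Then $\ker G=\{0\}\times\ker L$, the eigenvalue zero is semisimple if present, and all other eigenvalues have negative real part.*

*Proof.* Along any complex solution of $\dot z=Gz$ with $z=(\eta,w)$, the quantity $\|\eta\|^2+\bar w^\top Ww$ has derivative $-2\bar\eta^\top C\eta$. So all solutions are bounded, which excludes a nontrivial Jordan block at zero. An eigenvector whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\ge0$ must have $\eta=0$. The eigenvalue equations then give $Lw=0$ and $\lambda=0$. ∎
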